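\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\C}{\mathbf{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}

\title{A Kochen--Specker System in Dimension $d$ Has More Than $3d$ Vectors,\\ and at Least $7d/2$ if It Is a Tight Frame}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Kochen--Specker (KS) system is a finite set of vectors showing that quantum measurements cannot be given noncontextual values. The minimum KS problem asks for the least size $m_d$ of such a system in $\C^d$. Its answer is known only for $d=4$ and $d=6$. For large $d$ the best constructions have $7d/2+O(1)$ vectors, while the best previous lower bound is $\lfloor 3d/2\rfloor+11$.

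We prove that $m_d\geq 3d+1$. This improves the lower bound in every dimension $d\geq7$ and determines $m_d$ to within a factor $7/6+o(1)$. We also prove that the sum of the projections onto the vectors of any KS system has norm at least $7/2$, and that this constant is best possible. Consequently a KS system that is a tight frame, such as any KS system with a vertex-transitive orthogonality graph, has at least $7d/2$ vectors. This solves the minimum KS problem for these two classes in every dimension divisible by six. The proofs use no computer search.
\end{abstract}

\section{Introduction}\label{sec:intro}

Kochen and Specker~\cite{KS} showed that in every dimension $d\geq3$ it is impossible to fix the outcomes of all quantum yes/no tests in advance, independently of which compatible tests are performed with them. The obstruction is already present in a finite set of vectors, called a \emph{KS system}. Each vector is one test, so the size of the smallest KS system measures how many tests such a proof of contextuality requires.

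Lower bounds on this size have mostly come from exhaustive search. Li, Bright, and Ganesh~\cite{LBG} combined a SAT solver with computer algebra to certify that at least 24 vectors are needed in dimension three, over both the real and the complex numbers. Their method first lists the graphs that cannot be colored and then asks whether vectors can realize them. Here we study the same problem in arbitrary dimension, where no finite enumeration suffices.

\subsection{Two Versions of the Problem in Higher Dimensions}

In~\cite{LBG} the higher-dimensional problem is set aside on the ground that its answer is known to be 18. That number is the minimum over all dimensions taken together, and it is attained only for $d=4$~\cite{XCG,BWX}. A given quantum system has a fixed dimension $d$, however, and then the relevant quantity is the least size $m_d$ of a KS system in $\C^d$. Table~\ref{tbl:history} shows what is known about its growth. Before the present work, the leading terms of the upper and lower bounds differed by a factor of $7/3$.

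\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Authors & Year & Bound on $m_d$ \\
\midrule
Cabello, Estebaranz, Garc\'ia-Alcaine~\cite{CEG}, with~\cite{ZP} & 1996 & $\leq 9d/2+O(1)$\\
Waegell, Aravind~\cite{WA}, using~\cite{LBPC} & 2017 & $\leq 7d/2+15/2$\\
Xu, Chen, G\"uhne~\cite{XCG} & 2020 & $\geq 18$\\
Bu, Wu, Xu~\cite{BWX} & 2026 & $\geq\lfloor 3d/2\rfloor+11$\\
This paper & 2027 & $\geq 3d+1$\\
\bottomrule
\end{tabular}
\caption{Bounds on the size of the minimum KS system in $\C^d$ that hold for all $d\geq6$.}\label{tbl:history}
\end{table}

\subsection{The Frame Operator}

The \emph{frame operator} of a finite family $\K$ of unit vectors is
\[
S=\sum_{v\in\K}vv^*.
\]
For a state $\psi$, the number $\ip{\psi}{S\psi}$ is the sum of the probabilities of the answer ``yes'' over all the tests. The family is a \emph{tight frame} if $S$ is a multiple of the identity. Since $\tr S=|\K|$, a lower bound on $S$ that does not depend on the dimension gives a lower bound on $|\K|$ that is linear in the dimension. We prove two such bounds, one for the diagonal entries of $S$ and one for its largest eigenvalue $\|S\|$.

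\subsection{Our Contributions}\label{sec:contrib}

\paragraph{A lower bound in every dimension.}
The first result applies to all KS systems.

\begin{theorem}\label{thm:3d}
Every KS system in $\C^d$ has at least $3d+1$ vectors. More precisely, if a coloring is already ruled out by a family of its bases that uses each vector at most $k$ times, then it has at least $(3+1/k)\,d$ vectors.
\end{theorem}

With the constructions of~\cite{WA} this gives $3d+1\leq m_d\leq 7d/2+15/2$ for all $d\geq6$.

\paragraph{A sharp spectral bound.}
The second result shows that the constant $7/2$ of the best constructions is an exact threshold for the frame operator.

\begin{theorem}\label{thm:norm}
If a finite union of orthonormal bases of $\C^d$ has more than $3d$ vectors, then its frame operator satisfies $\|S\|\geq7/2$. Every KS system, in every dimension, satisfies $\|S\|\geq 7/2$. Equality holds for the 21-vector system of~\cite{LBPC}.
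\end{theorem}

\paragraph{Exact minima in infinitely many dimensions.}
The two theorems settle the minimum KS problem for several classes of systems.

\begin{corollary}\label{cor:exact}
A KS system in $\C^d$ has at least $7d/2$ vectors if any one of the following holds.
\begin{enumerate}
\item[(a)] It is a tight frame.
\item[(b)] All its vectors lie in the same number of bases.
\item[(c)] Its orthogonality graph is vertex-transitive.
\item[(d)] A coloring is ruled out by a family of bases that uses each vector at most twice.
\end{enumerate}
When $6$ divides $d$, the minimum size in each of these four classes is exactly $7d/2$.
\end{corollary}

We do not prove the bound $7d/2$ for all KS systems, and we do not improve the known bounds on $m_d$ for $d\leq6$.

\section{Background}\label{sec:background}

\subsection{KS Systems}

We use the ``original'' definition, as in~\cite{LBG}. A \emph{basis} always means an orthonormal basis of the whole space.

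\begin{definition}[\textbf{KS System}]
Let $\K$ be a finite set of pairwise non-collinear unit vectors in $\C^d$. A \emph{coloring} of $\K$ assigns $0$ or $1$ to each vector so that
\begin{enumerate}
\item vectors with value $1$ are pairwise non-orthogonal, and
\item every basis contained in $\K$ has a vector with value $1$.
\end{enumerate}
The set $\K$ is a \emph{KS system} if it has no coloring. A family of bases in $\K$ \emph{rules out a coloring} if no assignment satisfies condition~1 together with condition~2 for the bases of that family.
\end{definition}

\begin{definition}[\textbf{Orthogonality Graph}]
The \emph{orthogonality graph} of $\K$ has vertex set $\K$, with two vectors adjacent when they are orthogonal. Its cliques of size $d$ are the bases contained in $\K$.
\end{definition}

Real KS systems and the ``extended'' systems discussed in~\cite{LBG} are KS systems in this sense, so our lower bounds apply to them as well.

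\subsection{Projections}

All projections are orthogonal, and all spaces are finite-dimensional. We use one symbol for a subspace and for the projection onto it. Thus $x\in P$ means $Px=x$, and $P\cap Q$ is the projection onto the intersection. Sums and products of such symbols are always sums and products of operators. We write $A(P)$ for the image of the subspace $P$ under an operator $A$. The relation $A\leq B$ means that $B-A$ is positive semidefinite.

If $T_1,\dots,T_r$ are projections and $x_i\in T_i$, then
\begin{equation}\label{eq:sum}
\|x_1+\dots+x_r\|^2\leq\|T_1+\dots+T_r\|\,\bigl(\|x_1\|^2+\dots+\|x_r\|^2\bigr).
\end{equation}
Indeed, the addition map $A$ on the direct sum of the subspaces satisfies $AA^*=T_1+\dots+T_r$.

\section{Previous Work}\label{sec:previous}

In dimension three the smallest known KS system, due to Conway and Kochen, has 31 vectors~\cite{Peres}. Computer searches raised the lower bound to 18~\cite{AOW}, then to 22~\cite{UW}, and then to 24~\cite{LBG,KPS}. It has recently reached 25, over the reals by Li and Ganesh~\cite{LG} and over the complex numbers by Bu, Wu, and Xu~\cite{BWX}.

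Cabello, Estebaranz, and Garc\'ia-Alcaine~\cite{CEG} found a system of 18 vectors in dimension four. Lison\v{e}k, Badzi\k{a}g, Portillo, and Cabello~\cite{LBPC} found one of 21 vectors in dimension six while studying symmetric parity proofs. Both systems belong to all four classes of Corollary~\ref{cor:exact}. Zimba and Penrose~\cite{ZP} showed that a direct sum of KS systems is a KS system. Waegell and Aravind~\cite{WA} combined this with other constructions. In dimension $6t+r$, with $t\geq1$ and $r=0,1,\dots,5$, their systems have $21t$ vectors plus $0$, $11$, $13$, $18$, $18$, $20$ further vectors, respectively.

For lower bounds, Xu, Chen, and G\"uhne~\cite{XCG} took one vector of a KS system as the quantum state and studied the vectors not orthogonal to it. An enumeration shows that there are at least ten of these. Bu, Wu, and Xu~\cite{BWX} combined this fact with a theorem of Christofides, Edwards, and King~\cite{CEK} to prove $m_d\geq\lfloor3d/2\rfloor+11$. They also proved $m_4=18$ and $m_6=21$ over $\C$. These two papers are the closest to ours. We borrow their choice of state, but we add up the probabilities of the remaining vectors where they count the vectors.

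We also borrow the exchange argument behind Hajnal's lemma~\cite{Hajnal}, which says that for a nonempty family of maximum cliques in a graph, the sizes of the union and the intersection add up to at least twice the clique number. Lemmas~\ref{lem:exchange} and~\ref{lem:hajnal} are a weighted form and an operator form of that argument. Gaps in the set of scalars that are sums of a fixed number of projections were found by Kruglyak, Rabanovich, and Samoilenko~\cite{KRS}. Theorem~\ref{thm:norm} is a gap of a similar kind, with no bound on the number of bases.

\section{Encoding a KS System by Its Bases}\label{sec:encoding}

It is convenient to record, for each vector, the bases in which it lies.

\begin{definition}[\textbf{Basis System}]
A \emph{basis system} consists of a finite family $\K$ of unit vectors in $\C^d$ and subfamilies $C_i$, indexed by a finite nonempty set $U$, such that each $C_i$ is a basis and $\K=\bigcup_i C_i$. Different members of $\K$ are allowed to be equal as vectors. The \emph{label} of a member $v$ is $\ell(v)=\{i\in U: v\in C_i\}$. The system is \emph{colorable} if some set of pairwise non-orthogonal members meets every $C_i$.
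\end{definition}

A family of bases that rules out a coloring of a KS system gives an uncolorable basis system, once the vectors outside these bases are discarded. Discarding vectors can only decrease the size and the frame operator. It therefore suffices to prove our lower bounds for basis systems.

\begin{observation}\label{obs:labels}
Two different members whose labels intersect are orthogonal.
\end{observation}

We will add the bases one at a time, so we also need labels restricted to a subset of~$U$. For $\emptyset\neq B\subseteq R\subseteq U$, put
\[
P^R_B=\sum_{v:\ \ell(v)\cap R=B}vv^*.
\]
By Observation~\ref{obs:labels}, each $P^R_B$ is a projection, possibly zero, and
\begin{align}
P^R_BP^R_C&=0 &&\text{if $B\neq C$ and $B\cap C\neq\emptyset$},\label{eq:orth}\\
\sum_{B\ni i}P^R_B&=I &&\text{for every $i\in R$}.\label{eq:complete}
\end{align}

\section{The Diagonal of the Frame Operator}\label{sec:diagonal}

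Throughout this section the basis system is uncolorable and $v$ is a fixed member. Let
\[
W=U\setminus\ell(v),\qquad N=|W|,\qquad \Nb=\{u\in\K\setminus\{v\}:\ip{u}{v}\neq0\}.
\]
Give $u\in\Nb$ the weight $w(u)=|\ip uv|^2$, and write $w(J)$ for the total weight of a set $J\subseteq\Nb$. Every member of $\Nb$ has its label inside $W$. Parseval's identity and Bessel's inequality give
\begin{equation}\label{eq:weights}
w(\Nb\cap C_i)=1\quad(i\in W),\qquad w(J)\leq1\quad(J\text{ pairwise orthogonal}).
\end{equation}

We use uncolorability only for sets of at most three members. Since $\{v\}$ misses some basis, $N\geq1$. Since $\{v,u\}$ misses some basis, $\ell(u)\neq W$ for every $u\in\Nb$. Finally, let $u,u'\in\Nb$ be different and non-orthogonal. Their labels are disjoint, and $\{v,u,u'\}$ misses some basis. Hence
\begin{equation}\label{eq:hole}
|\ell(u)|+|\ell(u')|\leq N-1.
\end{equation}

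\begin{lemma}\label{lem:exchange}
Let $J\subseteq\Nb$ be pairwise orthogonal, and let $\Gamma(J)$ be the set of members of $\Nb\setminus J$ that are non-orthogonal to some member of $J$. Then $w(J)\leq w(\Gamma(J))$.
\end{lemma}

\begin{proof}
Write $W=\{1,\dots,N\}$. Let $J_t$ consist of those $u\in J$ for which $t$ is the least element of $W\setminus\ell(u)$. No label equals $W$, so the sets $J_t$ partition $J$. Let $\Gamma_t$ consist of the members of $\Nb\cap C_t$ that are non-orthogonal to some member of $J_t$.

Suppose $u'\in\Gamma_t$ is non-orthogonal to $u\in J_t$. Then $u'\neq u$, because $u\notin C_t$. It follows that $u'\notin J$ and that $\ell(u')$ is disjoint from $\ell(u)\supseteq\{1,\dots,t-1\}$. So $t$ is the least element of $\ell(u')$. The sets $\Gamma_t$ are therefore disjoint subsets of $\Gamma(J)$.

The set $J_t\cup((\Nb\cap C_t)\setminus\Gamma_t)$ is pairwise orthogonal. By~\eqref{eq:weights} we have $w(J_t)+1-w(\Gamma_t)\leq1$, that is, $w(J_t)\leq w(\Gamma_t)$. Now sum over $t$.
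\end{proof}

\begin{proposition}\label{prop:diagonal}
In an uncolorable basis system whose labels have size at most $k$, every member $v$ satisfies $\ip{v}{Sv}\geq3+1/k$. Consequently $|\K|\geq(3+1/k)\,d$.
\end{proposition}

\begin{proof}
Put $\varphi(u)=|\ell(u)|-(N-1)/2$ for $u\in\Nb$, and let $s\geq0$. By~\eqref{eq:hole}, the set $J=\{\varphi>s\}$ is pairwise orthogonal and $\Gamma(J)\subseteq\{\varphi<-s\}$. Lemma~\ref{lem:exchange} gives $w(\{\varphi>s\})\leq w(\{\varphi<-s\})$. Integrating over $s\geq0$ yields
\[
\sum_{u\in\Nb}w(u)\varphi(u)\leq0.
\]
On the other hand, adding the equalities in~\eqref{eq:weights} gives $\sum_{u\in\Nb}w(u)|\ell(u)|=N$. With $\omega=w(\Nb)$ we obtain both
\[
N\leq\frac{N-1}{2}\,\omega\qquad\text{and}\qquad N\leq k\omega.
\]
The first inequality says $\omega\geq2+\omega/N$, and the second says $\omega/N\geq1/k$. Hence $\ip v{Sv}=1+\omega\geq3+1/k$. Summing over the members $v$ of one basis $C_i$ gives $|\K|=\tr S\geq(3+1/k)\,d$.
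\end{proof}

This proves Theorem~\ref{thm:3d}, since $k$ is finite and $|\K|$ is an integer.

\section{Adding One Basis at a Time}\label{sec:adding}

In Sections~\ref{sec:adding}--\ref{sec:gap} the basis system is arbitrary, and may be colorable. We show that $\|S\|<7/2$ forces $|\K|\leq3d$. The plan is to write $S-2I$, up to a correction, as a sum of projections, and to prove that their ranges are linearly independent.

\subsection{A Sum of Projections}

For nonempty $R\subseteq U$ define
\[
S_R=\sum_{\emptyset\neq B\subseteq R}P^R_B,\qquad E_R=P^R_R,\qquad M_R=S_R+E_R-2I.
\]
Thus $S_R$ is the frame operator of the union of the bases indexed by $R$, and $E_R$ is that of their intersection. In particular $S_R\leq S_U=S$, and $M_R=0$ when $|R|\leq2$.

For $j\in U\setminus R$ we abbreviate $R\cup\{j\}$ to $R+j$ and put
\[
F_{j|R}=P^{R+j}_{\{j\}},\qquad G_{j|R}=P^{R+j}_R,\qquad \Pi_{j|R}=F_{j|R}-G_{j|R}.
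\]
The space $F_{j|R}$ is spanned by the members that $C_j$ adds to the union. The space $G_{j|R}$ is spanned by the members that it removes from the intersection.

\begin{lemma}\label{lem:hajnal}
The operator $\Pi_{j|R}$ is a projection, and $M_{R+j}=M_R+\Pi_{j|R}$. Hence every $M_R$ is positive semidefinite. If $\|S\|<7/2$, then $\|M_R\|<3/2$ for all $R$.
\end{lemma}

\begin{proof}
A set $B\subseteq R+j$ with $j\in B$ and $B\neq\{j\}$ meets $R$ and differs from $R$. By~\eqref{eq:orth}, $G_{j|R}$ is orthogonal to every such $P^{R+j}_B$. By~\eqref{eq:complete} for the index $j$, it follows that $G_{j|R}\leq F_{j|R}$. The recursion follows from $S_{R+j}=S_R+F_{j|R}$ and $E_R=E_{R+j}+G_{j|R}$.

For the last claim, $E_R$ is orthogonal to all other $P^R_B$. So $M_R$ vanishes on $E_R$ and agrees with $S_R-2I$ on the orthogonal complement.
\end{proof}

\subsection{The Kernel}

Fix $R$ and write $P_B=P^R_B$. A \emph{split} of $R$ is an unordered partition $\pi=\{B,B'\}$ of $R$ into two nonempty sets. Let $Z_\pi=P_B\cap P_{B'}$, and let $V_\pi$ be the span of $P_B$ and $P_{B'}$.

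Every nonempty $C\subseteq R$ meets $B$ or $B'$. So by~\eqref{eq:orth}, $Z_\pi$ is orthogonal to $P_C$ whenever $C\notin\pi$. This and~\eqref{eq:orth} give
\begin{equation}\label{eq:splitorth}
Z_\pi\perp V_\rho\quad(\rho\neq\pi),\qquad E_R\perp V_\pi.
\end{equation}

Now fix $j\notin R$, and drop the subscript $j|R$ from $F$, $G$, and $\Pi$. Put $p_B=P^{R+j}_{B+j}$. Then $P_B=p_B+P^{R+j}_B$, and the basis $C_j$ gives an orthogonal decomposition
\begin{equation}\label{eq:Cj}
I=F+\sum_{\emptyset\neq B\subseteq R}p_B.
\end{equation}
For $z\in E_R$ this yields $Fz=z-p_Rz=Gz$. For $z\in Z_\pi$ we have $Gz=0$, because $G\leq E_R$. Therefore
\begin{equation}\label{eq:action}
\Pi E_R=0,\qquad \Pi z=Fz=z-p_Bz-p_{B'}z\in V_\pi\quad(z\in Z_\pi).
\end{equation}
Let $\Phi_\pi=F(Z_\pi)$, a subspace of both $\Pi$ and $V_\pi$. These subspaces are mutually orthogonal. Indeed, if $z\in Z_\pi$ and $z'\in Z_\rho$ with $\rho\neq\pi$, then $\ip{Fz}{Fz'}=\ip{Fz}{z'}=0$ by~\eqref{eq:splitorth}.

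\begin{lemma}\label{lem:kernel}
The projection $Z_R$ onto $\ker M_R$ is the orthogonal sum
\[
Z_R=E_R+\sum_{\pi}Z_\pi,
\]
where $\pi$ runs over the splits of $R$.
\end{lemma}

\begin{proof}
The summands are orthogonal by~\eqref{eq:splitorth}. They lie in the kernel, since $M_RE_R=0$ and since $S_Rz=2z$ and $E_Rz=0$ for $z\in Z_\pi$. We show that they span it by induction on $|R|$. For $|R|=1$ we have $E_R=I$.

Assume the claim for $R$. By Lemma~\ref{lem:hajnal},
\begin{equation}\label{eq:kerstep}
Z_{R+j}=Z_R\cap\ker\Pi.
\end{equation}
By~\eqref{eq:action} and the orthogonality of the $\Phi_\pi$, this space is spanned by $E_R$ and the spaces $Z_\pi\cap\ker F$. We have $E_R=E_{R+j}+G$, and $G\leq F$ shows that $G$ lies in the summand for the split $\{R,\{j\}\}$ of $R+j$.

Next let $z\in Z_\pi\cap\ker F$, where $\pi=\{B,B'\}$. Then $z=p_Bz+p_{B'}z$, and
\[
p_Bz=z-p_{B'}z=P^{R+j}_{B'}z.
\]
So $p_Bz$ lies in the summand for the split $\{B+j,B'\}$. In the same way $p_{B'}z$ lies in the summand for $\{B,B'+j\}$.
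\end{proof}

\subsection{The Defect}

\begin{definition}[\textbf{Defect}]
The \emph{defect} of $R$ is $\delta(R)=\tr M_R-\rank M_R$.
\end{definition}

\begin{lemma}\label{lem:defect}
We have $\delta(R+j)-\delta(R)=\dim(\Pi\cap Z_R^\perp)$. If this number is zero, then $F$ is the orthogonal sum $F=G+\sum_\pi\Phi_\pi$.
\end{lemma}

\begin{proof}
Passing from $R$ to $R+j$ increases the trace by $\dim\Pi$. By~\eqref{eq:kerstep} it increases the rank by $\dim\Pi(Z_R)$. The orthogonal complement of $\Pi(Z_R)$ inside $\Pi$ is $\Pi\cap Z_R^\perp$. Finally, $\Pi(Z_R)=\sum_\pi\Phi_\pi$ by Lemma~\ref{lem:kernel} and~\eqref{eq:action}.
\end{proof}

In particular the defect is a nonnegative integer.

\section{An Angle Bound}\label{sec:angle}

We now show that when a basis is added without increasing the defect, a bound on the norm keeps its new vectors close to the kernel $Z_R$. The main step concerns two subspaces.

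\begin{lemma}\label{lem:geometry}
Let $P$ and $Q$ be subspaces that together span a space $H$, and let $Z=P\cap Q$. Let $p\leq P$ and $q\leq Q$ be projections with $pq=0$. Let $\Phi$ be the image of $Z$ under $I-p-q$, and put $O=I-p-q-\Phi$. If $POQ=0$, then every unit vector $f\in\Phi$ satisfies
\[
1+\|f-Zf\|\leq\|(I-P)+(I-Q)+\Phi\|.
\]
\end{lemma}

\begin{proof}
The projections $p$, $q$, $\Phi$, $O$ are mutually orthogonal and sum to $I$. Also $OZ=0$, by the definition of $\Phi$.

It suffices to treat a unit vector $f\in\Phi$ that maximizes $s=\|f-Zf\|$. The case $s=0$ is clear, so assume $s>0$. We have $f=(I-p-q)z_0$ for some $z_0\in Z$, and then $\ip{z_0}f=1$. Hence $Zf\neq0$ and $s<1$. Put
\[
c=\sqrt{1-s^2},\qquad z=Zf,\qquad h=f-z.
\]
By the choice of $f$, the least eigenvalue of $\Phi Z\Phi$ on $\Phi$ is $c^2$, with eigenvector $f$. Thus
\[
\|z\|=c,\qquad\|h\|=s,\qquad\Phi h=s^2f,\qquad Oh=0.
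\]
Since $h$ is orthogonal to $P\cap Q$, we can write $h=a+b$ with $Pa=0$ and $Qb=0$. Put $x=a-Oa$ and $y=b-Ob$. Then $Oa=-Ob$ and $h=x+y$.

\smallskip
\noindent\emph{Step 1: $\re\ip xy\geq0$.}
We have $px=qy=0$ and $Ox=Oy=0$. Therefore $qx=qh=-qz$ and $py=ph=-pz$, so that
\[
x=\Phi x-qz,\qquad y=\Phi y-pz,\qquad \ip xy=\ip{\Phi x}{\Phi y}.
\]
Moreover $Zx=Zy=0$. Hence the vector $g=\Phi x-\Phi y\in\Phi$ satisfies $Zg=Z(q-p)z$.

Let $Z'=Z(\Phi)$, which is the range of $Z\Phi Z$. The nonzero eigenvalues of $Z\Phi Z$ are those of $\Phi Z\Phi$, so $Z'\Phi Z'\geq c^2Z'$. Because $OZ'=0$, this gives $Z'(p+q)Z'\leq s^2Z'$, and hence $\|Z'(q-p)Z'\|\leq s^2$. Both $z$ and $Zg$ lie in $Z'$. It follows that
\[
c\|g\|\leq\|Zg\|=\|Z'(q-p)Z'z\|\leq s^2c.
\]
Thus $\|\Phi x-\Phi y\|\leq s^2=\|\Phi h\|=\|\Phi x+\Phi y\|$, which proves Step~1.

\smallskip
\noindent\emph{Step 2: the test vectors.}
Let $O_1=O(Q)$ and $O_2=O-O_1$. The hypothesis $POQ=0$ gives $PO_1=0$. Also $O_2Q=O_2OQ=0$. So the reflected vectors
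\[
a'=a-2O_1a,\qquad b'=b-2O_2b
\]
satisfy $Pa'=0$, $Qb'=0$, $\|a'\|=\|a\|$, and $\|b'\|=\|b\|$.

Let $r=O_1a+O_2b=O_1a-O_2a$. Then $\|r\|=\|Oa\|=\|Ob\|$, the vector $r$ is orthogonal to $f$ and $h$, and $a'+b'=h-2r$. By Step~1, $\|x\|^2+\|y\|^2\leq\|h\|^2=s^2$. Using also $\ip fh=s^2$, we find
\begin{align*}
\|a'\|^2+\|b'\|^2+\|sf\|^2&\leq2s^2+2\|r\|^2,\\
\|a'+b'+sf\|^2&=2s^2(1+s)+4\|r\|^2\geq(1+s)\bigl(2s^2+2\|r\|^2\bigr).
\end{align*}
Now apply~\eqref{eq:sum} to $a'\in I-P$, $b'\in I-Q$, and $sf\in\Phi$.
\end{proof}

\begin{proposition}\label{prop:angle}
Suppose that $\delta(R+j)=\delta(R)$ and $\|M_{R+j}\|\leq1+s$, where $0\leq s<1$. Then every $f\in F_{j|R}$ satisfies
\[
\|f-Z_Rf\|\leq s\|f\|.
\]
\end{proposition}

\begin{proof}
We keep the notation of Section~\ref{sec:adding}. The claim is equivalent to $\|Z_Rf\|^2\geq(1-s^2)\|f\|^2$. By Lemma~\ref{lem:defect}, $f$ is an orthogonal sum $f_0+\sum_\pi f_\pi$ with $f_0\in G\leq E_R$ and $f_\pi\in\Phi_\pi\leq V_\pi$. By Lemma~\ref{lem:kernel} and~\eqref{eq:splitorth}, $Z_Rf$ is the orthogonal sum $f_0+\sum_\pi Z_\pi f_\pi$. So it suffices to show that $\|f-Z_\pi f\|\leq s$ for a unit vector $f\in\Phi_\pi$.

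Let $\pi=\{B,B'\}$. We apply Lemma~\ref{lem:geometry} inside $V=V_\pi$, with
\[
P=P_B,\quad Q=P_{B'},\quad p=p_B,\quad q=p_{B'}.
\]
By~\eqref{eq:action}, the space $\Phi$ of that lemma is $\Phi_\pi$, and so $O=V-p-q-\Phi_\pi$.

\smallskip
\noindent\emph{The hypothesis $POQ=0$.}
By~\eqref{eq:Cj} and Lemma~\ref{lem:defect},
\[
POQ=P(I-p-q-\Phi_\pi)Q=P\Bigl(G+\sum_{C\notin\pi}p_C+\sum_{\rho\neq\pi}\Phi_\rho\Bigr)Q.
\]
Each projection in the parentheses is orthogonal to $P$ or to $Q$. For $G\leq E_R$ and for $p_C\leq P_C$ this follows from~\eqref{eq:orth}. If $\rho\neq\pi$, then one of $B$ and $B'$ meets both parts of $\rho$. The corresponding projection, $P$ or $Q$, is then orthogonal to $V_\rho$, which contains $\Phi_\rho$. Hence $POQ=0$.

\smallskip
\noindent\emph{Comparison with $M_{R+j}$.}
If $C\subseteq R$ meets both $B$ and $B'$, then $P_CV=0$. Put $L=\sum_{C\subseteq B}P_C$ and $L'=\sum_{C\subseteq B'}P_C$. We have
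\[
S_B=\sum_{C\cap B\neq\emptyset}P_C,\qquad E_B=\sum_{C\supseteq B}P_C,
\]
so $VS_BV=VLV$ and $VE_BV=P$. Since $M_B\geq0$, it follows that $VLV\geq2V-P$. Likewise $VL'V\geq2V-Q$. Therefore
\[
VM_{R+j}V=V(L+L')V-2V+V\Pi V\geq(V-P)+(V-Q)+\Phi_\pi.
\]
Lemma~\ref{lem:geometry} now gives $1+\|f-Z_\pi f\|\leq\|M_{R+j}\|\leq1+s$.
\end{proof}

\section{The Gap Between 3 and 7/2}\label{sec:gap}

If $\|S\|<7/2$, then Proposition~\ref{prop:angle} keeps new vectors at an angle of less than $30^\circ$ from the kernel. We will see that a first increase in the defect produces two new vectors with the same projection onto the kernel. They are less than $60^\circ$ apart, and this forces $\|S\|>7/2$.

\begin{proposition}\label{prop:gap}
If a basis system satisfies $\|S\|<7/2$, then $\delta(U)=0$ and $|\K|\leq3d$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:hajnal} there is $s\in[0,1/2)$ with $\|M_T\|\leq1+s$ for all nonempty $T\subseteq U$. Suppose that some $T$ has positive defect, and choose it minimal under inclusion. Then $|T|\geq3$. Write $T=R+i+j$ with $R$ nonempty and $i,j$ distinct elements outside $R$. By minimality,
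\[
\delta(R)=\delta(R+i)=\delta(R+j)=0.
\]
So Proposition~\ref{prop:angle} applies to both $F_{i|R}$ and $F_{j|R}$. With $D=P^T_{\{i,j\}}$, we have orthogonal sums
\[
F_{i|R}=D+P^T_{\{i\}},\qquad F_{j|R}=D+P^T_{\{j\}}.
\]

Since $\delta(T)>\delta(R+i)$, Lemma~\ref{lem:defect} provides a unit vector
\[
f\in\Pi_{j|R+i}\leq P^T_{\{j\}}\qquad\text{with}\qquad f\perp Z_{R+i}.
\]
By~\eqref{eq:kerstep}, $Z_{R+i}=Z_R\cap\ker\Pi_{i|R}$. Its orthogonal complement inside $Z_R$ is the image $Z_R(\Pi_{i|R})$, and $Z_Rf$ lies in this complement. Hence there is $f'\in\Pi_{i|R}\leq F_{i|R}$ with $Z_Rf'=Z_Rf$. Put
\[
g=f-Df'\in F_{j|R},\qquad g'=f'-Df'\in P^T_{\{i\}}\leq F_{i|R}.
\]
These two vectors have the same projection $z=Z_Rg=Z_Rg'$. Since $f\perp D$, we have $\|g\|\geq1$. Proposition~\ref{prop:angle} gives
\[
\|g-z\|\leq s\|g\|,\qquad\|g'-z\|\leq s\|g'\|,\qquad \|z\|\geq\sqrt{1-s^2}\,\max\{\|g\|,\|g'\|\}.
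\]
In particular $z\neq0$, and so $g'\neq0$. As $g'\perp D$, we obtain
\[
\re\ip f{g'}=\re\ip g{g'}=\|z\|^2+\re\ip{g-z}{g'-z}\geq(1-2s^2)\|g\|\|g'\|>\tfrac12\|g'\|.
\]
Thus $\|F_{i|R}f\|>1/2$.

We have $G_{i|R}\leq E_R\leq Z_{R+i}$ by~\eqref{eq:action} and~\eqref{eq:kerstep}, so $G_{i|R}f=0$. Therefore $\|\Pi_{i|R}f\|>1/2$. Let $u$ be the unit vector in the direction of $\Pi_{i|R}f$. Then $\|u+f\|^2>3$, and~\eqref{eq:sum} gives
\[
\|\Pi_{i|R}+\Pi_{j|R+i}\|>3/2.
\]
But $M_T=M_R+\Pi_{i|R}+\Pi_{j|R+i}$, with $M_R\geq0$ and $\|M_T\|<3/2$. This contradiction proves $\delta(U)=0$. Finally,
\[
|\K|=\tr S\leq2d+\tr M_U=2d+\rank M_U\leq3d.\qedhere
\]
\end{proof}

\section{Results}\label{sec:results}

\subsection{The Extremal Systems}

The KS system of~\cite{LBPC} consists of 21 vectors in $\C^6$, indexed by the edges of the complete graph $K_7$. Two vectors are orthogonal exactly when their edges share an endpoint (see also~\cite[Section~7]{BWX}). The six edges at each vertex thus form a basis.

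Place $t$ copies of this system in mutually orthogonal subspaces of $\C^{6t}$, and call the union $\K_t$. This is the construction of~\cite{ZP,WA}. For each vertex of $K_7$, the corresponding bases of the copies join to a basis of $\C^{6t}$. Every vector lies in exactly two of these seven bases. They rule out a coloring, because a coloring would select a perfect matching of $K_7$. Adding their seven resolutions of the identity gives $2S=7I$. So $\K_t$ is a KS system with $21t=7d/2$ vectors and frame operator $\frac72I$.

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
The first statement is Proposition~\ref{prop:gap}. The union of the bases in a KS system has more than $3d$ vectors by Proposition~\ref{prop:diagonal}. Its frame operator therefore has norm at least $7/2$, and any further vectors can only increase the norm. The system $\K_1$ attains equality.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
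In case (a) we have $S=(|\K|/d)I$, and Theorem~\ref{thm:norm} applies. In case (b), suppose there are $b$ bases and each vector lies in $r$ of them. Then $rS=bI$ with $r,b\geq1$, so (a) holds. Automorphisms of the orthogonality graph permute the bases, so (c) implies (b). Case (d) is Theorem~\ref{thm:3d} with $k=2$.

The system $\K_t$ satisfies (d). Its orthogonality graph is the join of $t$ copies of the line graph of $K_7$, which is vertex-transitive. So it also satisfies (c), (b), and (a).
\end{proof}

Table~\ref{tbl:results} compares the bounds in several dimensions.

\begin{table}[ht]
\centering
\begin{tabular}{rcccc}
\toprule
& Previous lower & \multicolumn{2}{c}{New lower bound} & Construction\\
$d$ & bound~\cite{BWX} & All systems & Tight frames & from~\cite{WA}\\
\midrule
7 & 21 & 22 & 25 & 32\\
8 & 23 & 25 & 28 & 34\\
9 & 24 & 28 & 32 & 39\\
10 & 26 & 31 & 35 & 39\\
11 & 27 & 34 & 39 & 40\\
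12 & 29 & 37 & 42 & 42\\
24 & 47 & 73 & 84 & 84\\
60 & 101 & 181 & 210 & 210\\
\bottomrule
\end{tabular}
\caption{Bounds on the size of a KS system in $\C^d$. The constructions in the last three rows are tight frames; we make no such claim for the other rows.}\label{tbl:results}
\end{table}

\subsection{Quantum Perfect Matchings}

Cui, Man\v{c}inska, Nezhadi, and Roberson~\cite{CMNR} introduced quantum perfect matchings through a nonlocal game; see also~\cite{Chen}. They showed that $K_7$ has one and $K_5$ does not. We use the description by projections. A \emph{quantum perfect matching} of a finite hypergraph assigns to each edge $A$ a projection $P_A$ on a common space $\C^d$, $d\geq1$, so that $\sum_{A\ni i}P_A=I$ for every vertex $i$. Our bound shows that $K_7$ is extremal among all hypergraphs.

\begin{corollary}
Suppose that every edge of a hypergraph contains more than $2/7$ of its vertices. If the hypergraph has a quantum perfect matching, then it has a perfect matching. The constant $2/7$ is best possible.
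\end{corollary}

\begin{proof}
Let $U$ be the vertex set. Projections that sum to $I$ are mutually orthogonal. Choosing an orthonormal spanning set for each $P_A$ therefore gives a basis system in which the vectors chosen for $A$ have label $A$. Summing over the vertices gives $\sum_A|A|P_A=|U|\,I$. Hence $S=\sum_AP_A$ has norm less than $7/2$.

By Propositions~\ref{prop:gap} and~\ref{prop:diagonal}, the system is colorable. The labels of the selected members are disjoint edges that cover $U$. The graph $K_7$ shows that the constant cannot be lowered.
\end{proof}

\section{Conclusion}

Every KS system in dimension $d$ has more than $3d$ vectors, which doubles the leading term of the previous lower bound. Every KS system also has a frame operator of norm at least $7/2$. When six divides $d$, direct sums of the 21-vector system are therefore minimum among tight frames, and in particular among systems with a vertex-transitive orthogonality graph.

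We conjecture that $m_d\geq7d/2$ for all $d$. Our results do not exclude a smaller system, but they restrict its form. Its frame operator would have an eigenvalue of at least $7/2$ and an average eigenvalue strictly between $3$ and $7/2$. If it had $(3+\varepsilon)d$ vectors, then every family of bases ruling out a coloring would use some vector at least $1/\varepsilon$ times. These conditions could be added to a search of the kind carried out in~\cite{LBG}.

\end{document}
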